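# Weak Convexity Is Necessary for Smooth Surrogates to Survive Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Arata analyzed the subgradient method on functions that admit a smooth surrogate, a class strictly larger than the weakly convex functions. Since losses are usually built by addition, we ask which functions keep a surrogate when a weakly convex term is added. We obtain two results.

(i) A locally Lipschitz function f(x) is locally weakly convex if and only if every coercive sum f(x) + h(x,y), with h weakly convex and y ∈ ℝ³, admits a smooth surrogate. The number three is optimal.

(ii) The same obstruction affects the algorithm. For *every* f that is not locally weakly convex, some such sum has a bounded subgradient sequence, with non-summable but square-summable step sizes, that accumulates at a non-stationary point. More generally, convergence on all such sums under the condition Σηₜω(ηₜ) < ∞ characterizes local semiconvexity with modulus ω.

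**Keywords:** Subgradient method, Smooth surrogate, Weak convexity, Step-size conditions

## 1 Introduction

We consider the minimization of a locally Lipschitz loss F: ℝⁿ → ℝ.

**Definition 1** (Clarke Subdifferential [2]). *The set ∂F(z) is the convex hull of all limits of ∇F(zᵢ), taken along points of differentiability zᵢ → z. The point z is stationary if 0 ∈ ∂F(z).*

With step sizes ηₜ > 0, the subgradient method reads

$$z_{t+1}=z_t-\eta_tg_t,\qquad g_t\in\partial F(z_t).\tag{1}$$

Its standard non-convex analysis assumes that F is ρ-weakly convex, meaning that F + (ρ/2)‖·‖² is convex, and tracks the Moreau envelope [3]. Arata [1] isolated the properties of the envelope that this analysis needs.

**Definition 2** (Smooth Surrogate [1]). *For k ∈ [1,2] and C, L > 0, a (k,C,L)-smooth surrogate of F is a function φ with L-Lipschitz gradient such that*

$$\langle g,\nabla\phi(z)\rangle\ge C\|\nabla\phi(z)\|^k\qquad\forall z,\ \forall g\in\partial F(z),\tag{2}$$

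$$\nabla\phi(z)=0\implies 0\in\partial F(z).\tag{3}$$

Weakly convex functions admit surrogates. So does the Leaky ReLU loss (max{γx,x} − 1)² with γ ∈ (0,1), which is not weakly convex [1, Propositions 1 and 2].

Weak convexity, however, can be checked term by term, because it is preserved by sums. No such rule is given for surrogates, although the experiments in [1] add a regularizer to a Leaky ReLU loss. This suggests a question.

*Which losses f(x) still admit a smooth surrogate after an arbitrary weakly convex term h(x,y) is added?*

We allow further variables y ∈ ℝᵐ, since one term of a loss often involves only some of the parameters. We write f + h for the function f(x) + h(x,y). Table 1 summarizes the answer.

**Table 1** Results for f + h with h weakly convex. The last column concerns bounded sequences with Σηₜ = ∞ and Σηₜ² < ∞.

| Result | Loss f | Added term | Surrogate | Accumulation points |
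|---|---|---|---|---|
| Proposition 1, Theorem 1 | locally weakly convex | every h | exists if coercive | stationary |
| Theorem 2 | not locally weakly convex | some h, m = 3 | none | can be non-stationary |
| Proposition 2, Theorem 3 | $-\lVert x\rVert^{3/2}$ | every h, m ≤ 2 | exists if coercive | stationary |

Three conclusions follow.

(i) The functions admitting a smooth surrogate are not closed under addition.

(ii) No other proof technique can repair this. Suppose that a class contains the weakly convex functions, is closed under sums and dummy variables, and guarantees convergence for all non-summable, square-summable step sizes. Then all its members are locally weakly convex (Corollary 1).

(iii) Weaker regularity corresponds exactly to stronger summability of the step sizes (Theorem 3).

To our knowledge, weak convexity has not previously been shown to be necessary for a convergence property of the subgradient method.

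## 2 Related Work

### 2.1 Convergence Under Weak Convexity

Davis and Drusvyatskiy [3] obtained rates through the Moreau envelope. Li et al. [4] proved stationarity of accumulation points for square-summable step lengths, and Arata [1, Theorem 2] carried their argument over to smooth surrogates. Rahimi et al. [5] treated paraconvex functions under an error bound. All these conditions are sufficient ones. Our Theorem 1 is a modest extension of the arguments in [1, 3, 4], and our main contribution is its converse.

### 2.2 Convergence Beyond Weak Convexity

Accumulation points are also stationary under a chain rule together with a Sard-type condition [6, 7]. For semialgebraic functions, convergence of iterates [8] and rates [9] are now available. Semialgebraic functions are closed under sums, but they do not include all weakly convex functions, so these results are consistent with ours.

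### 2.3 Counterexamples

Daniilidis and Drusvyatskiy [10] constructed a Lipschitz function on which the method misses all stationary points. The closest earlier work is that of Ríos-Zertuche [11], who obtained non-stationary accumulation points for a path-differentiable function. His sequence repeatedly climbs an arc of the type introduced by Whitney [12] and returns downhill. We borrow this overall picture. We also use the idea of producing transport by alternating two potentials, known in physics as a flashing ratchet [13].

The examples in [10, 11] design the whole objective. Here f is prescribed, its failure of weak convexity may be arbitrarily mild, and the part we design must be weakly convex.

## 3 Notation and Preliminaries

A function is *L-smooth* if its gradient is L-Lipschitz, and *coercive* if it tends to +∞ at infinity. We use the sum and maximum rules for ∂, the closedness of its graph, and Lebourg's mean value theorem [2].

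A *modulus* is a continuous, concave, strictly increasing function ω on [0,∞) with ω(0) = 0. It is subadditive, and ω(r)/r is non-increasing.

**Definition 3** (Locally ω-semiconvex). *A locally Lipschitz function f is locally ω-semiconvex if every ball B admits ρ > 0 with*

$$f(x')\ge f(x)+\langle g,x'-x\rangle-\rho\|x'-x\|\,\omega(\|x'-x\|)\tag{4}$$

*for all x, x′ ∈ B and g ∈ ∂f(x). For ω(r) = r, we call f locally weakly convex.*

**Definition 4** (ω-convergent). *The subgradient method is ω-convergent on F if every bounded sequence (1) with*

$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t\,\omega(\eta_t)<\infty\tag{5}$$

*has only stationary accumulation points.*

**Remark 1.** Any continuous function can be made coercive by adding a convex function that vanishes on a prescribed ball. One can take $\sum_{n\ge n_0}c_n\max\{0,\|z\|-n\}$ with n₀ and the cₙ large enough.

**Lemma 1** (see [1, 3]). *Let H be ρ-weakly convex and 0 < λ < 1/ρ. Let $H_\lambda(z)$ be the minimum of H + ‖· − z‖²/(2λ), and let p(z) be the minimizer.*

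*(i) $\nabla H_\lambda$ is Lipschitz, and $\nabla H_\lambda(z)\in\partial H(p(z))$.*

*(ii) $\langle g,\nabla H_\lambda(z)\rangle\ge(1-\lambda\rho)\|\nabla H_\lambda(z)\|^2$ for g ∈ ∂H(z).*

*(iii) H and $H_\lambda$ have the same stationary points and agree there.*

*(iv) If H is G-Lipschitz, then ‖p(z) − z‖ ≤ λG and $0\le H-H_\lambda\le\lambda G^2/2$.*

The next lemma is standard.

**Lemma 2.** *Let $\|z_{t+1}-z_t\|\le G\eta_t$ and Σηₜ = ∞. Let Δ ≥ 0 be continuous on a closed set containing (zₜ). If ΣηₜΔ(zₜ) < ∞, then Δ vanishes at every accumulation point.*

*Proof.* Otherwise Δ is bounded away from zero within some distance 2ε of an accumulation point. The step sizes used in that ball have a finite sum, so the sequence leaves it infinitely often. Each passage from distance ε to distance 2ε contributes at least ε/G to this sum, a contradiction. □

Failure of (4) is witnessed by pairs of nearby points.

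**Lemma 3.** *Suppose that f is locally Lipschitz but not locally ω-semiconvex. Then there are bounded sequences of points of differentiability aⱼ ≠ bⱼ such that*

$$s_j:=\|b_j-a_j\|,\qquad E_j:=\langle\nabla f(a_j)-\nabla f(b_j),\,b_j-a_j\rangle$$

*are positive and tend to zero, and sⱼω(sⱼ)/Eⱼ → 0.*

*Proof.* Suppose that on an open ball we have ⟨∇f(a) − ∇f(b), b − a⟩ ≤ ρ‖b − a‖ω(‖b − a‖) at all points of differentiability. By Definition 1, the same bound holds for Clarke subgradients.

Lebourg's theorem gives f(x′) − f(x) = ⟨g′, x′ − x⟩ with g′ ∈ ∂f(x + θ(x′ − x)) and θ ∈ (0,1). Applying the bound to x and this intermediate point yields (4).

Hence, on some ball, there are pairs with Eⱼ/(sⱼω(sⱼ)) → ∞. If G is a Lipschitz constant there, then Eⱼ ≤ 2Gsⱼ. This forces sⱼ → 0 and Eⱼ → 0. □

## 4 Existence of Smooth Surrogates for Sums

Call a function with Lipschitz gradient a *partial surrogate* if it satisfies (2) with k = 2 and C = 1. Partial surrogates can be summed, as in Conley's construction of Lyapunov functions [14].

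**Lemma 4.** *Suppose that at each non-stationary point of F, some partial surrogate has a nonzero gradient. Then F admits a (2,1,1)-smooth surrogate.*

*Proof.* Choose countably many partial surrogates φᵢ, with φᵢ(0) = 0 and smoothness constants Lᵢ, such that the open sets {∇φᵢ ≠ 0} cover the non-stationary points. Choose cᵢ > 0 with Σcᵢ(1 + Lᵢ + ‖∇φᵢ(0)‖) ≤ 1. Then φ = Σcᵢφᵢ is 1-smooth, and

$$\langle g,\nabla\phi(z)\rangle\ge\sum_ic_i\|\nabla\phi_i(z)\|^2\ge\|\nabla\phi(z)\|^2\qquad\forall g\in\partial F(z).$$

The middle term is positive at non-stationary points, which gives (3). □

**Lemma 5.** *Let P ∈ C¹, and let H = F + P be coercive and locally weakly convex. Let z₀ be non-stationary for H, and put ℓ = H(z₀). Suppose that*

$$4\|\nabla P(z)\|<\operatorname{dist}(0,\partial H(z))\quad\text{whenever }z\in\operatorname{supp}P\text{ and }H(z)=\ell.\tag{6}$$

*Then F has a partial surrogate with nonzero gradient at z₀.*

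*Proof.* Let Ψ be C^∞ and non-decreasing, equal to the identity up to ℓ + 1 and constant beyond ℓ + 2. By Taylor's formula, J = Ψ∘H is locally weakly convex. It is constant outside a ball, so it is ρ-weakly convex and G-Lipschitz for some ρ and G.

By (6), coercivity and the closed graph property, there is δ ∈ (0,1/2) such that

$$4\|\nabla P(z)\|\le\|g'\|\quad\text{if }|H(z)-\ell|\le2\delta,\ \|z'-z\|\le\delta,\ g'\in\partial J(z').\tag{7}$$

Choose λ > 0 with λρ ≤ 1/2 and λ max{G,G²} ≤ δ. Choose Θ ∈ C^∞ with 0 ≤ Θ′ ≤ 1/4 and Θ′ > 0 exactly on (ℓ − δ, ℓ + δ). By Lemma 1, the gradient of $\Theta\circ J_\lambda$ is Lipschitz and is nonzero at z₀.

Consider z with $\Theta'(J_\lambda(z))>0$, and put $g'=\nabla J_\lambda(z)$. Then J = H near z, and (7) applies with z′ = p(z). For g ∈ ∂F(z) we have g + ∇P(z) ∈ ∂J(z). Therefore

$$\langle g,g'\rangle\ge\tfrac12\|g'\|^2-\|\nabla P(z)\|\|g'\|\ge\tfrac14\|g'\|^2.$$

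Multiplying by Θ′ and using Θ′ ≤ 1/4 shows that $\Theta\circ J_\lambda$ is a partial surrogate. □

**Proposition 1.** *Every coercive, locally weakly convex function admits a (2,1,1)-smooth surrogate.*

*Proof.* Apply Lemma 5 with P = 0, and then Lemma 4. □

Proposition 2 shows that two further variables cannot always detect a failure of weak convexity.

**Proposition 2.** *Let $f(x)=-\|x\|^{3/2}$, which is not locally weakly convex, and let m ≤ 2. If h is weakly convex on ℝᵈ × ℝᵐ and F = f + h is coercive, then F admits a (2,1,1)-smooth surrogate.*

*Proof.* Let Z be the set of values of F at stationary points of the form (0,y). At such a point 0 ∈ ∂h(0,y), so y is stationary for the weakly convex function h(0,·). By Lemma 1(iii), Z consists of critical values of a Moreau envelope on ℝᵐ. Bates [15] proved that the critical values of a function on ℝ² with Lipschitz gradient form a null set. Thus Z is null.

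Let z₀ be non-stationary. Choose a closed ball B around z₀ on which dist(0,∂F) ≥ μ > 0. Choose P₁ ∈ C^∞, supported in B, with ‖∇P₁‖ ≤ μ/20 and ℓ := F(z₀) + P₁(z₀) ∉ Z.

Let $P_2(x,y)=\|x\|^{3/2}\chi(x/\delta)$, where χ is a smooth cutoff supported in the unit ball and equal to 1 near 0. As δ → 0, we have $\|P_2\|_{C^1}\to0$, and eventually P₂(z₀) = 0. For P = P₁ + P₂, the function H = F + P is coercive and locally weakly convex.

For small δ, the inequality in (6) holds throughout B. In particular, z₀ is non-stationary for H. Suppose that (6) failed outside B along a sequence δ → 0. The offending points z = (x,y) would satisfy

$$\|x\|\le\delta,\qquad F(z)\to\ell,\qquad \operatorname{dist}(0,\partial F(z))\le5\|\nabla P_2(z)\|\to0.$$

By coercivity they would accumulate at a stationary point (0,y) with value ℓ, contradicting ℓ ∉ Z. Lemmas 5 and 4 complete the proof. □

## 5 Convergence Analysis

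We first give sufficient conditions for convergence, then prove the converse, and finally combine the two.

### 5.1 Convergent Case

**Theorem 1.** *The subgradient method is ω-convergent on F in each of the following cases:*

*(i) F admits a smooth surrogate and ω(r) = r;*

*(ii) F is locally ω-semiconvex.*

*Proof.* Let B be a closed ball, of diameter D, whose interior contains the closure of the sequence. Let G ≥ 1 bound the subgradients on B.

(i) As in [1, Theorem 2],

$$\phi(z_{t+1})\le\phi(z_t)-C\eta_t\|\nabla\phi(z_t)\|^k+LG^2\eta_t^2/2.$$

Sum over t, and apply Lemma 2 and (3).

(ii) With ρ from (4), define

$$\kappa(z)=2\rho\int_0^{\|z\|}\omega(r)\,dr,\qquad\Phi(z)=\min_{w\in B}\{F(w)+\kappa(z-w)\},\qquad\Delta=F-\Phi.$$

Concavity gives κ(z) ≥ ρ‖z‖ω(‖z‖). We have ∇κ(z) = 2ρω(‖z‖)z/‖z‖ and ∇κ(0) = 0.

Moreover, ‖∇κ(z) − ∇κ(z′)‖ ≤ 6ρω(δ) for δ = ‖z − z′‖. Indeed, let 0 < ‖z′‖ ≤ ‖z‖. The values of ω differ by at most ω(δ), the unit vectors differ by at most 2 min{1,δ/‖z‖}, and ω(‖z‖) min{1,δ/‖z‖} ≤ ω(δ).

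Let w attain Φ(zₜ). By (4),

$$\langle g_t,z_t-w\rangle\ge F(z_t)-F(w)-\kappa(z_t-w)=\Delta(z_t)\ge0.$$

Using the same w at the next iterate, we obtain

$$\Phi(z_{t+1})\le\Phi(z_t)-2\rho\frac{\omega(D)}D\,\eta_t\Delta(z_t)+6\rho G^2\eta_t\,\omega(\eta_t).$$

By (5) and Lemma 2, Δ vanishes at every accumulation point z. Such a point is an interior minimizer of F + κ(z − ·) on B, so it is stationary. □

### 5.2 Non-convergent Case

A pair (a,b) from Lemma 3 will act as a switch. The variable x rests at a or at b, and y descends one of two potentials accordingly. A flip costs sω(s) in the sum (5) and can raise the potential by an amount of order E. Climbing to height one therefore costs about sω(s)/E, which tends to zero.

We begin with the paths along which y climbs. They do not depend on f.

Fix a non-decreasing σ ∈ C^∞(ℝ) with σ = 0 on (−∞,−1/2], σ = 1 on [1/2,∞), and σ′ = 1 on [−1/4,1/4]. Put e = (1,0,0) and W₀(y) = σ(⟨e,y⟩).

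**Definition 5** (Staircase). *Let W ∈ C^∞(ℝ³). A riser is a closed ball, with center c and radius r, on which W(y) − r²W₀((y − c)/r) is constant. A staircase of radius r is a simple oriented polygonal path together with r⁻² disjoint risers of radius r, such that:*

*(a) the path meets each riser exactly in the diameter from c − re to c + re, traversed in this direction;*

*(b) W is constant near every point of the path that is not interior to a riser.*

*Its support is the union of the path and the risers.*

**Refinement.** The open unit ball of ℝ³ contains on the order of N³ disjoint closed balls of radius 1/N. Fix an integer N ≥ 2 for which it contains 2N² of them, and split these into two equal groups.

Finitely many disjoint closed balls and finitely many segments do not disconnect the open unit ball. We can therefore choose two simple polygonal paths from −e to e, otherwise inside the open unit ball, that share only their ends. Each meets the balls of its own group as in (a) and misses the other group.

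For each path, prescribe a function S as follows:

- near its i-th ball, with center cᵢ, let S(y) = N⁻²(i − 1 + W₀(N(y − cᵢ)));
- near the connecting piece that follows exactly i balls, let S = iN⁻².

Also let S = W₀ near the complement of the open unit ball. These prescriptions agree near the points where the sets meet, so they extend to S ∈ C^∞(ℝ³). Put Λ = sup‖∇²S‖ < ∞. Then also ‖∇²W₀‖ ≤ Λ.

To *refine* a staircase of radius r, add r²(S − W₀)((y − c)/r) to W for every riser. This changes W by O(r²), only inside the risers, and preserves the bound ‖∇²W‖ ≤ Λ.

Replacing every diameter by a scaled copy of the first model path gives a staircase of radius r/N for the new function. The second model path gives another. Both lie in the old support and have O(r⁻²) additional edges.

Lemma 6 uses this doubling to produce infinitely many separated staircases. Put $\tau_j=2^{-j-2}$. Given a staircase Γⱼ from (−2,0,εⱼ) to (2,0,εⱼ), let Kⱼ be the union of its support with the two paths

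$$\begin{aligned}&(-\tau_j,2,\varepsilon_j)\to(-2,2,\varepsilon_j)\to(-2,0,\varepsilon_j),\\&(2,0,\varepsilon_j)\to(2,2,\varepsilon_{j+1})\to o_j:=(0,2,\varepsilon_{j+1}).\end{aligned}\tag{8}$$

**Lemma 6.** *There are numbers 0 = ε₁ < ε₂ < ⋯ < 1, functions Wⱼ, and staircases Γⱼ with these ends, such that:*

*(i) Wⱼ arises from $W_{j-1}$ by refining a staircase of radius $N^{1-j}$ that misses $K_1,\dots,K_{j-1}$;*

*(ii) Γⱼ is a staircase of radius $N^{-j}$ for Wⱼ;*

*(iii) each Kⱼ has positive distance from $\bigcup_{i\ne j}K_i$.*

*All risers involved lie in the closed unit ball.*

*Proof.* We maintain a staircase Rⱼ for $W_{j-1}$, of radius $N^{1-j}$, and a compact neighborhood Vⱼ of its support. The staircase runs from (−2,0,εⱼ) to (2,0,εⱼ) and otherwise lies in the open cube (−2,2)³. Initially, R₁ is the straight segment with the unit ball as its riser.

Refine Rⱼ to obtain Wⱼ and two staircases Γⱼ and R. We separate R from Γⱼ by a general position argument.

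Subdivide R so that every edge meeting one of its risers lies in the interior of a riser of Rⱼ. These edges miss the support of Γⱼ, and we keep them fixed. The remaining edges miss the risers of both new staircases, and Wⱼ is locally constant along them. These two properties, as well as simplicity of the path, persist under small moves of the vertices.

Bisect the remaining edges. Raise both ends of R to a height $\varepsilon_{j+1}\in(\varepsilon_j,1)$ close to εⱼ. Move all other vertices outside the fixed edges by small generic amounts. For p off the path Γⱼ, the points p′ for which [p,p′] meets that path lie in finitely many planes. Hence the moved edges miss Γⱼ.

The resulting staircase $R_{j+1}$ lies in the interior of Vⱼ and misses Kⱼ. Choose a compact neighborhood $V_{j+1}\subset V_j\setminus K_j$ of its support. This gives (i) and (ii).

For (iii), the paths (8) lie on the boundary of the cube and are pairwise disjoint. As j → ∞, they accumulate only at boundary points of height lim εⱼ, and these belong to no Kᵢ. Finally, the supports of Γᵢ with i > j all lie in $V_{j+1}$. □

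Lemma 7 drives a sequence along these staircases by alternating between two potentials. The order of the quantifiers matters: the cutoff functions are fixed before Eⱼ and sⱼ are chosen.

**Lemma 7.** *There exist c₀ > 0, a point o ∈ ℝ³, disjoint open sets Uⱼ ⊂ (−3,3)³ ∖ {o}, functions $\chi_j,\zeta_j\in C_c^\infty(U_j)$, and numbers δⱼ > 0 with the following property.*

*For every modulus ω and all Eⱼ, sⱼ ∈ (0,δⱼ], there are functions Q₀, Q₁ with bounded Lipschitz gradients, distinct points yₜ, labels iₜ ∈ {0,1}, step sizes ηₜ > 0, and a partition of the indices into consecutive finite intervals Tⱼ with last elements tⱼ, such that:*

*(i) $y_{t+1}=y_t-\eta_t\nabla Q_{i_t}(y_t)$ and Σηₜ = ∞.*

*(ii) For t ∈ Tⱼ, |Q₀(yₜ) − Q₁(yₜ)| < Eⱼ/2. Near yₜ we have χⱼ = 1, while ζⱼ = 1 if t = tⱼ and ζⱼ = 0 otherwise.*

*(iii) The label is 0 at both ends of Tⱼ. If t ∈ Tⱼ and $i_{t+1}\ne i_t$, then ηₜ = sⱼ. Also, $\eta_{t_j}\ge2^{-j-4}$.*

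*(iv) $\sum_{t\in T_j}\eta_t\omega(\eta_t)\le c_0s_j\omega(s_j)/E_j+2^{-j}\omega(1)$.*

*(v) $y_{t_j}\to o$ and ∇Q₀(o) = ∇Q₁(o) = e.*

*Proof.* Let o = lim oⱼ. By Lemma 6(iii), the Kⱼ have disjoint open neighborhoods Uⱼ ⊂ (−3,3)³ ∖ {o}. Choose χⱼ equal to 1 near Kⱼ. Choose ζⱼ equal to 1 near oⱼ, with support meeting Kⱼ only in the segment [oⱼ, oⱼ + τⱼe).

Put M = 1 + max σ′. Fix q ∈ C^∞, compactly supported in the open unit ball, with q(y) = ⟨e,y⟩ for ‖y‖ ≤ 3/4.

**Step 1: the paths.** Let rⱼ be the largest power of 1/N with

$$r_j\le N^{-j},\qquad M\|q\|_\infty r_j^2<E_j/4.$$

Refine Γⱼ further, always using the first model path, until its radius is rⱼ. These changes take place inside Kⱼ and do not affect the other staircases.

Let W̃ⱼ be Wⱼ with the additional refinements of Γ₁, …, Γⱼ. These functions have Hessians bounded by Λ, and consecutive ones differ by $O(N^{-2j})$. They therefore converge uniformly, together with their gradients, to a bounded Λ-smooth function W. We have ∇W = ∇W̃ⱼ on Kⱼ, and W = W₀ outside the unit ball.

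Join the refined Γⱼ to the paths (8), obtaining a simple path Πⱼ ⊂ Kⱼ. On each riser diameter take exactly the vertices c ± rⱼe and c ± rⱼe/2. Call the middle edge *rising*. Bisect the second edge of Πⱼ if necessary to make the number of edges odd, and label the edges 0, 1, 0, …, 0.

Summing the edges added by successive refinements shows that Πⱼ has at most nⱼ + c/Eⱼ edges. Here c is an absolute constant, and nⱼ ≥ j depends only on j. Set δⱼ = min{1/(2M), 1/nⱼ}. Then Πⱼ has at most c₀/Eⱼ edges, where c₀ = c + 1.

**Step 2: the potentials.** Let $u_I$ be the unit direction of an edge I of Πⱼ, and |I| its length. For a rising edge whose riser has center c, put

$$q_I(y)=-Mr_j^2\,q\big((y-c)/r_j\big).$$

Its support meets no edge other than I and its two neighbors.

For every other edge, take $q_I\in C_c^\infty(U_j)$ equal to $-\mu_I\langle u_I,y\rangle$ near I. Edges with equal labels are disjoint, so we can make the supports belonging to each label pairwise disjoint. Choose $0<\mu_I\le\min\{1,|I|\}$ so small that $\|q_I\|_{C^2}<E_j/4$. Summing over the edges of all the paths, define

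$$Q_i=W+\sum_{I\text{ with label }i}q_I.$$

The partial sums converge uniformly and have uniformly bounded Hessians. Hence their gradients converge uniformly, and ∇Qᵢ is bounded and Lipschitz. Moreover, |Q₀ − Q₁| < Eⱼ/2 on Uⱼ, and ∇Qᵢ(o) = ∇W₀(o) = e.

On an edge I with label i, we claim that

$$-\nabla Q_i=\theta_Iu_I,\qquad\theta_I\text{ continuous},\qquad0<\theta_I\le M|I|.\tag{9}$$

There are three cases:

- on a rising edge, |I| = rⱼ and $\theta_I=r_j\big(M-\sigma'(\langle e,y-c\rangle/r_j)\big)$;
- on the first and last edges, $u_I=-e$, |I| ≥ 1 and $\theta_I=\sigma'(\langle e,y\rangle)+\mu_I$;
- on all other edges, ∇W = 0 and $\theta_I=\mu_I$.

**Step 3: the sequence.** Let I = [p,p′] be an edge of Πⱼ other than the last, with label i. Since sⱼM < 1, the function $\|p'-y\|-s_j\theta_I(y)$ is positive at p and negative at p′. Thus some interior point $y_I$ satisfies

$$y_I-s_j\nabla Q_i(y_I)=p'.$$

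On the last edge put $y_I=o_j+\tau_je$.

On each edge, list equally spaced points from its initial vertex to $y_I$, inclusive, and give them the label of that edge. Append oⱼ with label 0. This list forms the block Tⱼ. The next block starts at $o_j-\tau_{j+1}e$.

By (9), positive step sizes realize the recursion in (i). Each label change uses the step size sⱼ, and there are at most c₀/Eⱼ changes in Tⱼ. The last two step sizes of the block are $\tau_j/(1+\mu_I)$ and $\tau_{j+1}/(1+\mu_I)$, where I is the last edge. This proves (iii), and these two steps contribute at most $2^{-j-1}\omega(1)$ to (iv).

If the subdivision of a fixed edge has n pieces, its remaining step sizes are O(1/n). Their contribution to (iv) tends to zero as n → ∞. Sufficiently fine subdivisions therefore give (iv).

Finally, each block travels a distance of at least 4 with bounded gradients, so Σηₜ = ∞. Properties (ii) and (v) hold by construction. □

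Theorem 2 combines the two potentials into a single objective.

**Theorem 2.** *Suppose that f: ℝᵈ → ℝ is locally Lipschitz but not locally ω-semiconvex. Then there is a weakly convex function h on ℝᵈ × ℝ³ such that the subgradient method is not ω-convergent on F = f + h.*

*Moreover, h is a maximum of six functions with Lipschitz gradients. The failing sequence consists of points of differentiability of F and uses gₜ = ∇F(zₜ).*

*Proof.* Take the pairs of Lemma 3 and put

$$p_j=(w_j,u_j,\alpha_j,\beta_j,s_j):=\Big(\frac{a_j+b_j}2,\ \frac{b_j-a_j}{s_j},\ \nabla f(a_j),\ \nabla f(b_j),\ s_j\Big).$$

This sequence is bounded. Passing to a subsequence, assume that pⱼ → p̄ and aⱼ → x̄. Since χⱼ, ζⱼ and δⱼ are already fixed, a further subsequence satisfies

$$E_j,s_j\le\delta_j,\qquad s_j\omega(s_j)/E_j\le2^{-j},$$

$$\|p_j-\bar p\|\,\|\chi_j\|_{C^2}\le2^{-j},\qquad\|a_{j+1}-a_j\|\,\|\zeta_j\|_{C^2}\le4^{-j}.$$

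Apply Lemma 7. By its parts (i) and (iv), the step sizes satisfy (5).

**Step 1: the added term.** Choose $\psi_j\in C_c^\infty(U_j)$ with $\|\psi_j\|_{C^2}\le2^{-j}$. We require that near each yₜ with t ∈ Tⱼ, it is a positive constant if $i_{t+1}\ne i_t$ and a negative constant otherwise. Define ψ = Σψⱼ and

$$(w,u,\alpha,\beta,s)(y)=\bar p+\sum_j\chi_j(y)(p_j-\bar p),\qquad v(y)=\sum_j\zeta_j(y)\frac{a_{j+1}-a_j}{\eta_{t_j}}.$$

All three series converge in the C² norm. Their sums are constant near every yₜ and have zero derivative at o.

Let π: ℝᵈ → ℝᵈ be smooth, compactly supported, and equal to the identity on an open ball containing x̄ and all aⱼ, bⱼ. With ξ = π(x) − w(y), set

$$\begin{aligned}h(x,y)={}&\max\big\{Q_0(y)-\langle\alpha(y),\xi\rangle,\ Q_1(y)-\langle\beta(y),\xi\rangle\big\}\\&+\max\big\{0,\ |\langle u(y),\xi\rangle|-\tfrac12s(y)+\psi(y)\big\}-\langle v(y),\xi\rangle.\end{aligned}\tag{10}$$

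Expanding (10) gives a maximum of 2 × 3 functions with Lipschitz gradients. Hence h is weakly convex.

**Step 2: the iterates.** For t ∈ Tⱼ, let xₜ = aⱼ if iₜ = 0 and xₜ = bⱼ if iₜ = 1. The sequence zₜ = (xₜ,yₜ) is bounded.

At zₜ we have ξ = −sⱼuⱼ/2 if iₜ = 0, and ξ = sⱼuⱼ/2 if iₜ = 1. In the first maximum of (10), the first entry minus the second equals

$$Q_0(y_t)-Q_1(y_t)+(-1)^{i_t}E_j/2.$$

By Lemma 7(ii), only the entry containing $Q_{i_t}$ is active. Its x-gradient cancels ∇f(xₜ).

In the second maximum, the second entry equals ψ(yₜ) ≠ 0. It is therefore active exactly when the label changes. It follows that F is differentiable at zₜ, that $\nabla_yF(z_t)=\nabla Q_{i_t}(y_t)$, and that

$$\nabla_xF(z_t)=\begin{cases}-u_j&\text{if }(i_t,i_{t+1})=(0,1),\\ u_j&\text{if }(i_t,i_{t+1})=(1,0),\\ (a_j-a_{j+1})/\eta_t&\text{if }t=t_j,\\ 0&\text{otherwise.}\end{cases}$$

By Lemma 7(i) and (iii), $z_{t+1}=z_t-\eta_t\nabla F(z_t)$ in every case.

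**Step 3: the accumulation point.** We have $z_{t_j}\to(\bar x,o)$. At this point each of the six pieces of h has y-gradient e. By the sum and maximum rules, every element of ∂F(x̄,o) has y-component e ≠ 0. Thus (x̄,o) is not stationary. □

### 5.3 Characterization

**Theorem 3.** *Let f: ℝᵈ → ℝ be locally Lipschitz, let ω be a modulus, and let m ≥ 3. The following are equivalent:*

*(a) f is locally ω-semiconvex;*

*(b) the subgradient method is ω-convergent on f + h for every weakly convex h on ℝᵈ × ℝᵐ.*

*For ω(r) = r, they are also equivalent to:*

*(c) every such sum that is coercive admits a smooth surrogate.*

*For ω(r) = r and m ≤ 2, neither (b) nor (c) implies (a).*

*Proof.* Assume (a). Since r = O(ω(r)) on bounded intervals, f + h is locally ω-semiconvex. Theorem 1(ii) gives (b). When ω(r) = r, Proposition 1 gives (c).

Theorem 2 shows that (b) implies (a), by letting h ignore m − 3 of the variables.

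For any m, (c) implies (b) with ω(r) = r. Indeed, given a bounded sequence, Remark 1 makes the sum coercive without changing it near the closure of the sequence. Theorem 1(i) then applies. The last assertion now follows from Proposition 2. □

Corollary 1 restates the result for classes of losses.

**Corollary 1.** *Let 𝓕 be a class of locally Lipschitz functions on Euclidean spaces. Suppose that 𝓕 contains the weakly convex functions and is closed under sums and the introduction of dummy variables. Suppose also that one of the following holds:*

*(i) every coercive member admits a smooth surrogate;*

*(ii) the subgradient method is ω-convergent on every member for ω(r) = r.*

*Then every member of 𝓕 is locally weakly convex. The locally weakly convex functions themselves satisfy all these requirements.*

*Proof.* For f ∈ 𝓕, every sum in Theorem 3 belongs to 𝓕, so (b) or (c) holds. The last statement follows from Proposition 1 and Theorem 1(ii). □

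**Remark 2.** Regard the Leaky ReLU loss of Section 1 as a function on ℝ⁴. It admits a smooth surrogate, and so does the weakly convex function h supplied by Theorem 2 with ω(r) = r. By Theorem 1(i), their sum admits none, for any k, C and L.

**Remark 3.** For $\omega(r)=r^\nu$ with 0 < ν < 1, Theorem 1(ii) covers ν-paraconvex functions when Σηₜ = ∞ and $\sum_t\eta_t^{1+\nu}<\infty$. The exponent 1 + ν cannot be increased. To see this, apply Theorem 2 to $-|x|^{1+\nu}$ with the modulus $r^{\nu'}$, where ν < ν′ ≤ 1.

## 6 Conclusion

The losses whose smooth surrogates survive every weakly convex addition are exactly the locally weakly convex ones. The same condition characterizes convergence of the subgradient method on these sums. Three further variables detect every violation, and two do not. A sum rule beyond weak convexity must therefore restrict the added term or the way the terms interact.

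The construction has two limitations. The added term is tailored to f, so the result does not describe a particular regularizer such as the ℓ₁ norm. Also, the failing sequence uses a specific initial point and non-monotone step sizes. The non-existence of a surrogate is independent of these two choices, but we do not determine the corresponding class for monotone step-size schedules.
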